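# Optimal junction trees for arbitrary state spaces, in time polynomial in the cost of inference when out-degrees are bounded

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that finds a junction tree whose heaviest clique has the smallest possible state space. The variables may have arbitrary numbers of states. Let $M$ be the optimal value and $n$ the number of variables. For Bayesian networks in which each variable has a bounded number of children, the running time is polynomial in $M$ and $n$, and hence in the cost of inference on the optimal tree. The same holds for all networks whose variables have at least $(\log M)^{\epsilon}$ states, for fixed $\epsilon>0$. With no restriction on the network, the running time is $M^{O(\log\log M)}n^{O(1)}$.

## 1 Introduction

A user of the junction tree algorithm [LS88] pays twice: once to find a tree and once to propagate probabilities in it. Give a variable $v$ with $d(v)$ states the weight $w(v)=\log_2 d(v)$. The *weighted cliquewidth* of a graph is the least possible weight of the heaviest clique in a junction tree. If it equals $\log_2 M$, then propagation on the best tree takes $M$ operations, up to a factor polynomial in $n$.

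Becker and Geiger [BG96] find a tree whose heaviest clique is within a constant factor of the optimal weight, so its state space may be a constant power of $M$. They close by asking whether an optimal tree for the weighted criterion can be found with the complexity of optimal inference.

Most later work assumes equal state spaces. For cliquewidth $k$, that is, treewidth $k-1$, an optimal tree can then be found in time $2^{O(k^3)}n$ [Bo96] or $2^{O(k^2)}n^4$ [KL23], and a 2-approximation in time $2^{O(k)}n$ [Ko21]. For unequal state spaces there are reduction rules [EBK07] and approximations on minor-free graphs [WT26]. The dynamic program of [ACP87] extends to weights, but it takes time $n^{O(\log M)}$.

Two difficulties separate the weighted problem from the unweighted one. Replacing each vertex by a clique of copies makes the cliques too large, because the weights are irrational and must be kept to high precision. Moreover, the branching used in [KL23] relies on the fact that a minimum cut which grows does so by at least 1. A weighted cut can grow by about $1/M$.

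Our algorithm finds an optimal tree in time
$$(\tau^k M n)^{O(1)},\qquad k=\left\lfloor \frac{\log_2 M}{\min_v w(v)}\right\rfloor,\qquad \tau=\max\{2,\min\{t,k\}\},$$
where $t$ is the largest number of pairwise nonadjacent neighbors of a vertex. In the moral graph of a network with at most $c$ children per variable, each neighborhood is covered by $c+1$ families, so $t\le c+1$. For bounded $c$ this answers the question of [BG96] up to a polynomial. The other two bounds in the abstract follow from $\tau\le\max\{2,k\}$. We do not obtain a polynomial bound when small state spaces and unbounded out-degrees occur together.

From Korhonen and Lokshtanov [KL23] we take the reduction to the problem of splitting a single clique, and the idea of alternating safe cuts [BK06] with extensions to important separators [Ma06]. We also use Thomas's lean decompositions [Th90, BD02] and a merging argument in the style of [ST93]. There are three new ingredients.

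- There are at most $M^3$ weighted important separators. The proof uses the fact that state spaces are integers.
- A 3-way vertex cut of size $k$ can be localized with $O(k)$ bits, except in regions where only two of its sides meet.
- All subproblems that arise can be counted by combining these two facts.

Section 2 introduces the notation. Section 3 gives the algorithm and proves it correct, using two procedures that Section 4 supplies. Section 5 proves the facts that are specific to weights, and Section 6 discusses what remains.

## 2 Junction Trees and Separations

We view a junction tree of $G=(V,E)$ as a tree whose nodes carry vertex sets, called *bags*. Each edge of $G$ lies in a bag, and the bags containing a given vertex form a nonempty subtree. The *adhesion* of a tree edge is the intersection of its two bags. Contracting edges between nested bags leaves at most $n$ bags.

We assume that $G$ is connected and that $d(v)\ge2$ for all $v$. From now on $M\ge\max_v d(v)$ is a given integer bound, and $m=\log_2M$. A set of weight at most $m$ has at most $k\le m$ vertices. *Efficiently* means in time $(Mn)^{O(1)}$.

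**Definition** A *partial tree* is a junction tree with some leaves marked *open*. Every other bag has weight at most $m$, and each open leaf is adjacent to such a bag. The *residue* of an open leaf is the set of vertices that occur only in it.

**Definition** A *separation* $X$ is a partition $(L(X),S(X),R(X))$ of $V$ with no edge between $L(X)$ and $R(X)$. Its *weight* is $w(X)=w(S(X))$ and its *size* is $|S(X)|$. Its *reverse* $X^*$ exchanges $L$ and $R$. For a vertex set $C$, the separation $\hat C$ has $L=C$ and $S=N(C)$.

Give each vertex $v$ two *elements*, $v^-$ of weight $w(v)$ and $v^+$ of weight $-w(v)$. Call $u^-$ and $v^+$ *adjacent* if $u\in N[v]$. We identify $X$ with the set
$$\{v^-:v\notin R(X)\}\cup\{v^+:v\in L(X)\}.$$
Separations are then the sets that contain, with each $v^+$, all elements adjacent to it. The weight of $X$ is the total weight of its elements. Hence $w(X\cap Y)+w(X\cup Y)=w(X)+w(Y)$.

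We write $X\le Y$ for inclusion and call $R(X)\cap L(Y)$ the *middle* of the pair. A connected component of $Y\setminus X$ can be added to $X$ or removed from $Y$. A *minimizer* of an interval $[P,Q]$ is a lightest separation in it. Minimizers are closed under union and intersection, and are found by minimum cut computations.

**Definition** The *trace* of $X$ on a vertex set $\Omega$ is its restriction to $\Omega$. The *core* of $X$ wrt $\Omega$ is obtained by moving to $R(X)$ the components of $G[L(X)]$ that miss $\Omega$, and then the vertices of $S(X)\setminus\Omega$ with no remaining neighbor in $L(X)$. We say that $X$ is *anchored* to $\Omega$ if its core has the same separator as $X$.

We use four elementary facts.

**(F1)** If $K$ is a minimizer of $[P,K]$, then $w(X\cup K)\le w(X)$ for all $X\ge P$. If $K$ is a minimizer of $[K,Q]$, then $w(X\cap K)\le w(X)$ for all $X\le Q$.

**(F2)** If $P$ is anchored and $K$ is a minimizer of $[P,K]$, then $K$ is anchored. Otherwise the union of $P$ and the core of $K$ would be lighter than $K$.

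**(F3)** If $X$ is anchored, a component of $G-\Omega$ with no neighbor in $L(X)$ contains no vertex of $S(X)$.

**(F4)** If $X$ is anchored, $K$ has the same trace, and $S(K)\cap L(X)=\emptyset$, then $S(X\cup K)\subseteq S(K)$. Indeed, each component of $G[L(X)]$ that meets $\Omega$ lies in $L(K)$.

Once a trace on $\Omega$ is fixed, a separation can be chosen independently in each component of $G-\Omega$, and (F4) applies componentwise.

**Definition** Let $U$ be a union of components of $G-\Omega$. A separation is *maximal in $U$* if every larger separation that differs from it only in $U$ is heavier. The *hull* of $X$ wrt $\Omega$ is the largest minimizer among the separations that contain $X$ and have the same trace. A separation is *$\Omega$-closed* if it is anchored, is maximal in $V\setminus\Omega$, and has weight at most $m$.

By (F2), the hull of an anchored separation of weight at most $m$ is closed. The next three lemmas are proved in Section 5.

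**Lemma 1** *Fix $\Omega$, a trace on $\Omega$, and $U$. The anchored separations of weight at most $m$ that have this trace and are maximal in $U$ have at most $M^3$ different restrictions to $U$. These can be listed efficiently.*

**Lemma 2** *Suppose we have a junction tree with a heaviest bag $W$, where $m<w(W)\le2m$, and a partial tree whose residues avoid $W$. Then we can efficiently find a junction tree with no bag heavier than $W$ and with fewer bags of weight $w(W)$.*

**Lemma 3** *If the weighted cliquewidth of $G$ is at most $m$, then $G$ has a junction tree of maximum degree three, with bags of weight at most $m$, that has the following property. Let $P\le Q$, with $S(P)$ in the bag of a node $p$ and $S(Q)$ in the bag of a node $q$. Then the weight of each separation in $[P,Q]$ is at least the minimum of $w(P)$, $w(Q)$, and the weights of the adhesions between $p$ and $q$.*

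## 3 The Triangulation Algorithm

By Lemma 2 it suffices to split one heavy bag $W$. We build the required partial tree out of paths.

**Definition** Fix a vertex set $Z$ and a family of *allowed* vertex sets that contains $\emptyset$ and is closed under subsets. A pair $X\le X'$ is a *step* if, for some allowed subset $C$ of its middle, the bag
$$\beta=S(X)\cup S(X')\cup N(C)\cup\big((Z\cap R(X)\cap L(X'))\setminus C\big)$$
has weight at most $m$. A *walk* is a sequence of consecutive steps.

The reverse of a step is a step. Whether $X\le X'$ is a step depends only on $X'\setminus X$ and $w(X)$.

**Lemma 4** *Suppose $w(X\cap K)\le w(X)$ for all $X\in[P,Q]$. Then intersecting each term of a walk from $P$ to $Q$ with $K$ gives a walk. The same holds for unions.*

**Proof:** Take a step $X\le X'$ with set $C$ and bag $\beta$. Let $X''=X'\setminus\{v^+:v\in\beta\}$. This separation lies in $[X,X']$ and has separator $\beta$. Use the set $C\cap L(K)$ for the pair $X\cap K\le X'\cap K$. Each of the four parts of its bag lies in $S(X''\cap K)$, whose weight is at most $w(\beta)$. The claim for unions follows by reversal. □

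Section 4 proves the next two lemmas. For $A\le B$, call a component of $G-Z$ *sealed* if none of its elements in $B\setminus A$ is adjacent to an element of $B\setminus A$ that belongs to a vertex of $Z$.

**Lemma 5** *Let $|Z_0|=O(k)$. Consider all pairs $A\le B$ of weight at most $m$ such that $A$ and $B^*$ are anchored to $Z_0$.*

*(a) We can efficiently list $2^{O(k)}$ supersets of $Z_0$, each of size $O(k)$, such that for every pair one of them, $Z$, satisfies the following. No component of $G-Z$ has neighbors in all three of $L(A)$, $R(B)$ and the middle.*

*(b) There are $\tau^{O(k)}$ supersets of $Z_0$, each of size $O(k)$, such that for every pair one of them, $Z$, satisfies the following. Every component of $G-Z$ with neighbors in both $L(A)$ and $R(B)$ is sealed.*

**Lemma 6** *Let $|Z|=O(k)$. Let the allowed sets be the subsets of the left sides of $M^{O(1)}$ given $Z$-closed separations. A walk between two given separations can be found, if one exists, in time $(\tau^kMn)^{O(1)}$.*

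Let $\mathcal Z$ consist of $W$ and the sets given by Lemma 5(a) for $Z_0=W$. Let $\mathcal F$ consist of the $Z$-closed separations, for all $Z\in\mathcal Z$, and their reverses. It contains $\mathbf 0=(\emptyset,\emptyset,V)$ and $\mathbf 1=\mathbf 0^*$.

For $T\in\mathcal F$, let $\Lambda_Z(T)$ be the list of separations $\le T$ of weight at most $m$ that are anchored to $Z\cup S(T)$ and maximal in $L(T)\setminus Z$. By Lemma 1, all these families can be listed efficiently.

> **ALGORITHM Split$(G,W,M)$**
>
> **Input:** *A graph $G$, a bound $M$, and a set $W$ with $m<w(W)\le 2m$.*
>
> **Output:** *A partial tree whose residues avoid $W$, or a correct report that the weighted cliquewidth exceeds $m$.*
>
> 1. Initially no member of $\mathcal F$ is *settled*.
> 2. Until nothing changes, do the following for each unsettled $X\in\mathcal F$ and each $Z\in\mathcal Z$.
>    - Call $H\in\mathcal F$ *usable* if $H$ is settled, or $L(H)$ avoids $W$, or $H=X^*$.
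>    - Allow the subsets of the left sides of the usable $Z$-closed separations.
>    - For all usable $T_1,T_2$ and all $P\in\Lambda_Z(T_1)$, $Q\in\Lambda_Z(T_2)$, look for a walk from $P\cap Q^*$ to $Q^*$. If one is found, settle $X$.
> 3. If $\mathbf 1$ is settled, return its tree (Lemma 7). Otherwise report failure.

Figure 1: Splitting a heavy bag.

**Lemma 7** *When $X$ is settled, we can efficiently construct a partial tree $\mathcal D_X$ each of whose residues avoids $W$ or lies in $R(X)$.*

**Proof:** We first show how to *merge* two partial trees at residues $C,C'$ that are disjoint and nonadjacent. Let $K$ be a minimizer of $[\hat C,(\hat C')^*]$. In the first tree, delete the leaf of $C$ and take its neighbor as the root. Remove $L(K)$ from all bags, and add each vertex of $S(K)$ to all bags above those that contain it.

For a node $p$ that is not open, let $X_p$ have the old bag of $p$ as its separator and the vertices occurring only below $p$ as its right side. Then $X_p\ge\hat C$, and the new bag is $S(X_p\cup K)$. By (F1) it is no heavier than the old one.

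Treat the second tree symmetrically and join the roots, which both contain $S(K)$. The result is a partial tree. The two chosen residues have disappeared and the others have not grown.

Now consider the walk that settled $X$. Arrange its bags in a path. Attach open leaves for the two outer sides, for each set $C$, and for the rest of each middle. This gives a partial tree $\mathcal D$. Call a residue *offending* if it meets $W$ and does not lie in $R(X)$. Each offending residue $C$ lies in $L(H)$ for some $H$ settled earlier.

To remove $C$, start from $\mathcal D_H$ and go through its at most $n$ residues in $R(H)$. Merge each of them with the residue $C$ of a fresh copy of $\mathcal D$. Every resulting residue avoids $W$ or lies in a residue of $\mathcal D$ other than $C$. Thus the union of the offending residues has shrunk, and at most $n$ repetitions remove them all. Discarding redundant nodes after each merge keeps the trees of size $O(n)$. □

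For the converse, suppose that the weighted cliquewidth is at most $m$, and fix a tree as in Lemma 3. Each tree edge defines two mutually reverse separations, its *sides*, whose separator is its adhesion. We write $X^\circ$ for the core of $X$ wrt $W$.

A *plain move* joins two separations of weight at most $m$. It goes from $X$ either to any $X'\le X$, or to an $X'\ge X$ such that $w(S(X)\cup S(X'))\le m$ and the middle avoids $W$. Two separations are *equivalent* if plain moves lead from each to the other. Reversal preserves equivalence, and $X$ is equivalent to $X^\circ$.

Let $q$ be a node of degree three. Let $A_1,A_2,A_3$ be the cores of the sides that have its three branches on the left, and put $\ell(q)=\min_i w(A_i)$. The middle of $A_1\le A_2^*$ contains $L(A_3)$. Hence there is $Z_q\in\mathcal Z$ such that no component of $G-Z_q$ has neighbors in all three sets $L(A_i)$.

Let $X$ be the side of an edge $e$ that has $q$ on the right. Call $X$ *light for $q$* if $w(X^\circ)$ is at most $\ell(q)$ and at most the weight of each adhesion between $e$ and $q$.

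**Lemma 8** *If $X$ is light for $q$, then $X$ is equivalent to the hull $H$ of $X^\circ$ wrt $Z_q$.*

**Proof:** Say that $e$ belongs to the first branch. Consider a component of $G-Z_q$ in which $H$ differs from $X^\circ$. The elements added there have total weight at most zero.

We claim that the component has no neighbor in $L(A_2)$ or none in $L(A_3)$. If it has a neighbor in $L(X^\circ)\subseteq L(A_1)$, this follows from the choice of $Z_q$. Otherwise $X^\circ$ has no element in it. Then $H$ adds the whole component, so its neighbors lie in $S(X^\circ)$, which avoids $L(A_2)$.

Let $H_2$ be $X^\circ$ together with the elements added in components that have no neighbor in $L(A_2)$. Let $H_3$ be $X^\circ$ together with the other added elements. Then $H_j\le A_j^*$ and $w(H_j)\le w(X^\circ)$ for $j=2,3$. By Lemma 3, $H_j$ is a minimizer of $[X^\circ,A_j^*]$.

If all sets are allowed, the tree path from $e$ through $q$ gives a walk from $X^\circ$ to $A_j^*$. Intersecting it with $H_j$ gives a walk from $X^\circ$ to $H_j$. The union of the walk for $j=3$ with $H_2$ leads from $H_2$ to $H$. No vertex of $Z_q$ lies in a middle of these walks, so their steps are plain moves. Finally, $H$ can be decreased to $X^\circ$. □

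**Lemma 9** *If the weighted cliquewidth is at most $m$, then Split settles $\mathbf 1$.*

**Proof:** Fix $X$ and $Z$. A *route* is a sequence of steps and decreases.

Every plain move can be carried out by a route. For an increasing move, add the new separator vertices, absorb the components of the middle one at a time, and pass to the target. A component that meets $Z$ is allowed, because its hull is $Z$-closed and has a left side avoiding $W$.

We next show that a route from a usable $T_1$ to the reverse of a usable $T_2$ causes $X$ to be settled. Suppose a walk ends at $Y$ and the next one starts at $Y'\le Y$. Take a minimizer $K$ of $[Y',Y]$, intersect the first walk with $K$, and unite the second with $K$. Repeating this gives a single walk from some $P_0\le T_1$ to a separation $\ge T_2^*$.

Prepend the core of $P_0$ wrt $Z\cup S(T_1)$. Let $P$ be the largest minimizer among the separations between this core and $T_1$ that have the core's trace. Then $P\in\Lambda_Z(T_1)$, and we unite the walk with $P$. The symmetric operation at the other end produces a walk that Split looks for.

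Now *cut* every tree edge that has a side which is light for some node. At each node of degree three, choose a branch whose core is lightest, and call its edge the *side edge* of the node. Side edges are cut, so the remaining components are paths. Besides its side edges, such a path is incident with at most one cut edge at each end. We call these its *end edges*.

On one such path, choose a node $q$ of degree three with $\ell(q)$ largest, and put $Z=Z_q$. If there is no such node, put $Z=W$. No adhesion on the path is lighter than $\ell(q)$, for the lightest one would have been cut. Hence every side edge of the path has a side that is light for $q$. By Lemma 8, this side is equivalent to its $Z$-closed hull.

Suppose all these hulls are usable. Then there is a route along the path, from the side of one end edge to the reverse of the side of the other. A missing end edge counts as $\mathbf 0$. At each node we add the bag to the separator, absorb the left side of the side edge's core in one step, and continue by plain moves.

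Root the tree. We show, from the leaves upward, that every member of $\mathcal F$ equivalent to the lower side of a cut edge $e$ is settled. Such members exist by Lemma 8. It suffices to settle one of them, because plain moves lead from it to the others. Consider the path just below $e$.

- If $e$ is an end edge, let $X$ be any such member. The hulls are settled by induction. The route extends to one from a usable separation to $X$, so we can take $T_2=X^*$.
- If $e$ is a side edge, let $H$ be its hull and put $X=H^*$. This is equivalent to the lower side of $e$. The hull $H=X^*$ is usable, and the other hulls are settled. By induction the route extends to usable separations at both ends.

In either case $X$ is settled. The same argument for the path containing the root settles $\mathbf 1$. □

**Theorem 10** *Given $G$, the numbers of states, and an integer $M$, a deterministic algorithm finds a junction tree in which every clique has at most $M$ states, or correctly reports that none exists, in time $(\tau^kMn)^{O(1)}$. An optimal tree is found within the same bound, with $M$ the optimal value.*

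**Proof:** Insert the vertices one at a time, keeping the graph connected. Adding the new vertex to all bags of the current tree gives bags of weight at most $2m$. While a heaviest bag $W$ has weight above $m$, call Split and apply Lemma 2.

By Lemmas 7 and 9, Split either supplies the required partial tree or shows that an induced subgraph has weighted cliquewidth above $m$. There are at most $M^2$ possible bag weights and at most $n$ bags, so there are at most $nM^2$ calls per insertion. Each call uses Lemma 6 only $M^{O(1)}$ times. To find the optimum, try successive values of $M$. □

## 4 Implementation and Complexity

We begin with the 3-way cut lemma. Its proof uses sizes and ignores weights.

**Proof of Lemma 5(a):** Let $X_1=A$ and $X_2=B^*$. Let $X_3$ have the middle as its left side and $S(A)\cup S(B)$ as its separator. The vertices of $L(X_i)$ have *color $i$*. They lie in $R(X_j)$ for $j\ne i$. At most $2k$ vertices are uncolored. A component of $G-Z$ is *mixed* if it has neighbors of all three colors.

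We grow $Z$ from $Z_0$, recording the three traces with $O(1)$ bits per vertex. The process will be determined by these bits, so the family is obtained by trying all records.

Let $\lambda_i$ be the least size of a separation with the trace of $X_i$ on $Z$. For a union $U$ of components, let $\lambda_i(U)$ be the contribution of $U$ to this minimum. The potential $\Phi=\sum_i\lambda_i$ never decreases and is at most $4k$.

To *enclose* color $i$ in $U$, take the largest separation of minimum size with the trace of $X_i$. While its separator has an unexamined vertex $v\in U$, examine $v$. If $v$ has color $i$, require it to be in the left side. Otherwise forbid this. Then recompute the separation. Let $E_i$ be the final one, and put $L_i=L(E_i)$ and $S_i=S(E_i)\cap U$.

By the modular identity, the successive separations increase. So a forbidden vertex stays in the separator, while a required vertex raises the size. At most $2|S_i|$ vertices are therefore examined. For $i=1,2$, (F4) shows that $L_i$ contains every vertex of color $i$ in $U$.

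A *round* starts with a set $U$ that contains all mixed components. Initially $U=V\setminus Z_0$. Put $F=\sum_i\lambda_i(U)$. Enclose colors 1 and 2 and add the examined vertices to $Z$. Then do the same for color 3, using the enlarged $Z$. If $\Phi$ rises by $\Delta$, then
$$\sum_i|S_i|\le F+\Delta. \tag{1}$$

Every vertex of color $i$ in the new $Z$ lies in $L_i$. Hence all mixed components now lie in $T=U\cap L_1\cap L_2\cap L_3$. The next round uses $U'=T\setminus Z$. Let $\partial$ be the set of colored vertices in $N(T)$. It avoids the old $Z$, where a vertex of color $i$ lies in $R(E_j)$ for $j\ne i$.

We first show that $|\partial|\le\Delta$. Obtain $L_i'$ from $L_i$ by deleting the vertices of $U$ that lie in $L_j\cup S_j$ for some $j\neq i$. With the old trace, this set defines a separation, so $|N(L_i')\cap U|\ge\lambda_i(U)$. Moreover, $N(L_i')\cap U$ avoids $L_j$ for $j\ne i$. We claim that
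$$|\partial|+\sum_i|N(L_i')\cap U|\le\sum_i|S_i|. \tag{2}$$
Consider how a vertex $v\in U$ is counted.

- If $v$ is in no $L_i$, then $v\notin\partial$, and $v\in N(L_i')$ implies $v\in S_i$.
- Suppose $v$ is only in $L_1$. It can be counted for $N(L_1')$, which requires $v\in S_2\cup S_3$, and for $\partial$, which requires $v\in S_2\cap S_3$.
- Suppose $v$ is in $L_1$ and $L_2$ only. It can be counted only for $\partial$, which requires $v\in S_3$.
- If $v$ is in all three, it is not counted.

This proves (2), and with (1) it gives $|\partial|\le\Delta$.

Next take an optimal separation for color $i$ and the new $Z$. Move $T$ to its right side, and move the vertices of color $i$ in $\partial$ to its separator. The result has the old trace, so its size is at least the old $\lambda_i$. Summing over $i$ shows that the value of $F$ in the next round satisfies
$$F'\le\Delta+|\partial|\le2\Delta. \tag{3}$$

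If $\Delta=0$, then $\partial$ is empty and no vertex was required. Then $T$ contains no vertex of $Z$ and has no colored neighbor, so no mixed component remains and we stop. By (1) and (3), the total number of examined vertices is $O(k)$. □

**Proof of Lemma 5(b):** Continue from the set found in part (a). Call a component *bad* if it has neighbors of colors 1 and 2 and is not sealed. It has no neighbor of color 3. From now on we add vertices only inside bad components, so their union only shrinks.

An *addition* puts into $Z$ a vertex $y$ of a bad component $U$, where $y$ is uncolored or has color 3. In the second case we enclose color 3 in $U$, add the examined vertices, and put $T=L_3\cap U$. All mixed components lie in $T$. Since $\lambda_3(U)$ was zero, we have $\partial\subseteq S_3$ and $|S_3|\le\Delta$. Thus (3) holds again, and we resume the rounds until no component is mixed.

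There are at most $4k$ additions. At most $2k$ of them add an uncolored vertex. If $y$ has color 3, its component in the middle is a proper subset of $U$, so it has an uncolored neighbor in $U$. That neighbor is now adjacent, for the first time, to a component of the middle that meets $Z$.

Apart from naming the vertices $y$, the whole process therefore records $O(k)$ bits and adds $O(k)$ vertices. We give two ways of naming them.

*With $O(k\log(t+1))$ bits.* If $U$ is bad, there are adjacent elements of $B\setminus A$ at some $v\in Z$ and $u\in U$. By symmetry, say that they are $v^+$ and $u^-$. Thus $v\in L(B)$ and $u\in R(A)$.

Take a canonical maximal independent subset of $N(v)\setminus Z$. It has at most $t$ members, and one of them, $y$, lies in $N[u]$. Then $y\in U$, $y\notin L(A)$ and $y\notin R(B)$. So $y$ can be added. To identify $v$, scan $Z$ in order of insertion, and record with one bit whether the current vertex can play this role. A vertex that cannot do so never can later.

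*With $O(k\log(k+1))$ bits.* At most $k$ components have neighbors of colors 1 and 2, since each contains a vertex of $S(A)$. Name a bad one, $U$. For $i=1,2$, let $E_i$ be the largest separation of minimum size with the trace of $X_i$, and let $S_i=S(E_i)\cap U$. Apply the first rule that fits.

1. If a vertex of $S_i$ has color $i$, name it and put it into $Z$. This raises $\Phi$.
2. If a vertex of $S_1\cup S_2$ has an element in $B\setminus A$, name it and make an addition.
3. Otherwise put all of $S_1\cup S_2$ into $Z$.

After rule 3, a component inside $U$ with neighbors of colors 1 and 2 lies in $L(E_1)\cap L(E_2)$, by (F4). Its neighbors in the old $Z$ therefore lie in $S(A)\cap S(B)$. None of its neighbors has an element in $B\setminus A$, so it is sealed. Thus $U$ is finished, and the cost of rule 3 can be charged to the uncolored vertices in $U$. In all there are $O(k)$ applications of the rules. □

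We turn to Lemma 6. Let the walk be sought from $T$ to $T'$, both of weight at most $m$. Put $Z_0=Z\cup S(T)\cup S(T')$. For the rest of this section, anchored means anchored to $Z_0$.

**Definition** Let $K_1<\dots<K_r$ be a maximal chain of minimizers of $[P,Q]$. The *links* of $[P,Q]$ are those of the intervals $[P,K_1],[K_1,K_2],\dots,[K_r,Q]$ that have distinct ends.

At least one end of each link is a minimizer, and every separation strictly inside the link is heavier. By Lemma 4, there is a walk from $P$ to $Q$ if and only if there is a walk across each link.

**Definition** Let $[A,B]$ be a link in which $A$ is a minimizer. A separation $X\le B$ is *pushed* if every larger separation $\le B$ that differs from it only in $R(A)\setminus Z$ is heavier. A *jump* from $A$ is an anchored $Y$ with $A<Y\le B$ and $w(Y)\le m$, such that $Y\setminus A$ is connected and one of the following holds.

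- (*Free*) $A\le Y$ is a step with $C=\emptyset$, and $Y$ is pushed.
- (*Absorbing*) $Y=A\cup\hat C$ for an allowed $C\subseteq R(A)$, and $\hat C$ is anchored and pushed.

Every jump is a step. All jumps can be listed efficiently by Lemma 1, with $\Omega=Z_0\cup S(A)\cup S(B)$.

> **ALGORITHM Cross$(P,Q)$**
>
> Succeed if every link $[A,B]$ of $[P,Q]$ succeeds. Treat a link as follows, reversing it if $A$ is not a minimizer.
>
> 1. If an answer is stored under the key $(B\setminus A,\,w(A))$, use it.
> 2. Otherwise succeed if $A\le B$ is a step with $C=\emptyset$, or if Cross$(Y,B)$ succeeds for some jump $Y$ from $A$.
> 3. Store the answer, with the walk if one was found.

Figure 2: Finding a walk.

**Lemma 11** *Cross$(T,T')$ finds a walk whenever one exists.*

**Proof:** Stored walks can be reused because steps depend only on differences and weights. The intervals shrink, so the recursion terminates. By (F2), in every call and every link the left end and the reverse of the right end are anchored.

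Consider a walk across a link $[A,B]$. If $B\setminus A$ has no element of a vertex of $Z\cup S(A)$, then $A\le B$ is a step with $C=\emptyset$. Otherwise let $X$ be the first term that contains such an element. Then $A\le X$ is a step, whose bag $\beta$ lies in the bag of the step into $X$. Let $C$ be its allowed set. Choose $Y_0$ by the first case that applies.

- If $\beta$ contains some $y\in Z\cap R(A)$, let $Y_0=A\cup\{y^-\}$.
- If a component $C_0$ of $G[C]$ meets $Z$, let $Y_0=A\cup\hat C_0$.
- Otherwise some $u\in S(A)$ lies in $L(X)$. Let $J$ consist of $u$ and the components of the middle adjacent to it, and let $Y_0=A\cup\hat J$.

In each case $Y_0$ is anchored and $Y_0\setminus A$ is connected. Both $A\le Y_0$ and $Y_0\le X$ are steps with bags inside $\beta$.

In the first and third cases, let $Y$ be the largest minimizer among the separations in $[Y_0,B]$ that differ from $Y_0$ only in $R(A)\setminus Z$. It is pushed. The weight of the bag changes by $w(Y)-w(Y_0)\le0$, so $A\le Y$ is a step.

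In the second case, enlarge $\hat C_0$ in the same way to $\hat C_1$, and put $Y=A\cup\hat C_1$. Let $H\ge\hat C_0$ be one of the given closed separations. By (F1), $H\cup\hat C_1$ is no heavier than $H$, and it has the same trace on $Z$. Hence $\hat C_1\le H$, and $C_1$ is allowed.

In all cases $Y$ is a minimizer of $[Y_0,Y]$. So it is anchored, and uniting the rest of the walk with $Y$ gives a walk from $Y$ to $B$. A component of $Y\setminus A$ disjoint from $Y_0\setminus A$ would have weight at most zero. Adding it to $A$ would give a minimizer strictly inside the link. Hence $Y\setminus A$ is connected, and $Y$ is a jump. □

**Lemma 12** *The links met by Cross$(T,T')$ have at most $(\tau^kM)^{O(1)}n$ different keys.*

**Proof:** There are at most $M$ possible weights, so we count differences. By symmetry, consider a link $[Y,B]$ in which $B$ is a minimizer, and put $I=B\setminus Y$.

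If $Y$ is also a minimizer, put $A=Y$. Otherwise $Y=T$, or $Y$ was produced by a jump from some $A$ in an earlier link that contains this one. In the case $Y=T$, the separation $B^*$ is maximal in $R(T)\setminus Z_0$, and Lemma 1 gives the bound. In the other cases:

$(*)$ Every separation strictly between $A$ and $B$ is heavier than $A$. Every separation in $[Y,B]$ other than $A$ and $B$ is heavier than $B$.

The set $B\setminus A$ is connected. Otherwise it has a component disjoint from $Y\setminus A$. Adding this component to $A$ shows that its weight is positive, and removing it from $B$ shows that its weight is negative.

We describe $I$ by the following data.

1. A vertex $z$ with an element in $I$.
2. A set $Z_1\supseteq Z_0\cup\{z\}$ given by Lemma 5(b) for $A\le B$.
3. If the jump is absorbing, the hull $H$ of $\hat C$ wrt $Z_1$. Otherwise put $H=\mathbf 0$.
4. A set $Z_2\supseteq Z_1\cup S(H)$ given by Lemma 5(b) for $Y\le B$.
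5. The traces of $A$, $Y$, $B$ and $\hat C$ on $Z_2$.

There are $(\tau^kM)^{O(1)}n$ choices. The traces divide the components of $G-Z_2$ into four classes.

*A neighbor in $R(B)$ and none in $L(Y)$.* By (F3) these components lie in $R(Y)$. By $(*)$, and because $z\in Z_2$, the separation $B^*$ is maximal in their union. Lemma 1 leaves $M^3$ possibilities for $I$ there.

*A neighbor in $L(B)$ and none in $R(B)$.* Their union $U$ lies in $L(B)$, and likewise $A$ is maximal in $U$. This leaves $M^3$ possibilities for $A$ in $U$. Given one, record the trace of $Y$, or of $\hat C$ for an absorbing jump, on $S(A)\cap U$. That separation is pushed, so it is maximal in $R(A)\cap U$. Another application of Lemma 1 determines $I$ in $U$.

*All neighbors in $S(B)$.* Such a component contains no vertex of $S(Y)\cup S(B)$. If it had an element in $I$, we could remove it from $B$ without changing the weight, contrary to $(*)$.

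*Neighbors in both $L(Y)$ and $R(B)$.* Let $U$ be such a component. We claim that the set $I_U$ of its elements in $I$ is empty. Since $U$ is sealed, $I_U$ is a union of components of $I$. If $A=Y$, the claim follows because $I$ is connected and has an element at $z$.

Suppose then that $A<Y$ and $I_U\ne\emptyset$. By $(*)$ the weight of $I_U$ is negative, so $U$ contains a vertex of $S(Y)$.

Let $U_1\supseteq U$ be its component in $G-Z_1$. It has a neighbor in $R(B)$, for otherwise (F3) would put it inside $L(B)$. It is not sealed for $A\le B$, because $B\setminus A$ is connected. Hence it has no neighbor in $L(A)$, and $U_1\subseteq R(A)$.

If the jump is free, $Y\cup I_U$ contradicts the fact that $Y$ is pushed. If it is absorbing, then $U$ meets $N(C)$ and avoids $S(H)$, so $U\subseteq L(H)$. A neighbor of $U$ in $S(A)$ belongs to $Z_1$, where $H$ and $\hat C$ agree, so it lies in $N(C)$. Therefore $\hat C\cup I_U$ is a separation, which contradicts the fact that $\hat C$ is pushed. □

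Each key is expanded once, and an expansion is efficient apart from its recursive expansions. Lemmas 11 and 12 therefore prove Lemma 6.

## 5 The Weighted Problem

With unit weights, there are at most $4^k$ important separators of size at most $k$ [Ma06, CLL09]. With state space weights there is no bound in terms of $k$ alone. On a path whose vertices have $2,3,\dots,M$ states, each vertex is an important separator. Lemma 1 rests on a tradeoff: a cut can grow by a very small amount only if it exchanges vertices with a large joint state space.

**Proof of Lemma 1:** Work in $G[\Omega\cup U]$, where the separations with the given trace form an interval. For any subinterval $[P,Q]$, call a member *good* if it is anchored, has weight at most $m$, and is lighter than all larger members.

Let $K$ be the largest minimizer of $[P,Q]$ and put $\lambda=w(K)$. By (F1), every good $X$ contains $K$. Call a vertex of $S(K)$ *frozen* if it is not in $L(Q)$, and let $c\le\lambda$ be the weight of the frozen vertices. There are no good separations if $\lambda>m$. For $\lambda\le m$ we prove, by induction on $|Q\setminus P|$, that their number is at most
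$$2^{(m-\lambda)+2(m-c)}\le M^3. \tag{4}$$

If all of $S(K)$ is frozen, then (F4) shows that only $K$ can be good. Otherwise let $J$ be a lightest separation in $[K,Q]$ whose left side meets $S(K)$. Put $D=L(J)\cap S(K)$, and let $q\ge2$ be the number of joint states of $D$.

Since $J$ is heavier than $K$, the set $S(J)\setminus S(K)$ has more than $q$ joint states. This number is an integer, so
$$w(J)\ge\lambda+\log_2\frac{q+1}{q}.$$

If $X$ is good and $L(X)$ meets $D$, then $w(X\cap J)\ge w(J)$ by the choice of $J$. Hence $w(X\cup J)\le w(X)$, which forces $X\ge J$. We can therefore branch in two ways.

- Replace $P$ by $J$. The minimum weight becomes $w(J)$, and frozen vertices remain frozen.
- Remove from $Q$ the elements $v^+$ with $v\in D$. This leaves $K$ unchanged and raises $c$ by $\log_2q$.

The induction closes because
$$\frac q{q+1}+\frac1{q^2}\le1\qquad\text{for } q\ge2.$$
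The branching, pruned when $\lambda>m$, has depth at most $2n$ and at most $M^3$ leaves. Each node needs $O(n)$ minimum cut computations. □

We can compute exactly with integer weights. If $d(v)=\prod_p p^{a_p}$, put
$$\tilde w(v)=\sum_p a_p\lceil M^4\log_2p\rceil.$$
For a set with $x$ joint states, $\tilde w$ depends only on $x$ and lies between $M^4\log_2x$ and $(M^4+1)\log_2x$. For $x\le M^2$ we have $M^4\log_2(1+1/x)>\log_2x$. Thus $\tilde w$ preserves every comparison, including ties, in which the lighter set has weight at most $2m$. All weighted minimum cuts are computed with $\tilde w$.

Let $\tilde G$ replace each vertex $v$ by a clique of $\tilde w(v)$ copies, with the copies of adjacent vertices completely joined. It has $M^{O(1)}n$ vertices. A junction tree of $G$ gives one of $\tilde G$. Conversely, keeping $v$ in the bags that contain all of its copies turns a junction tree of $\tilde G$ into one of $G$, because every clique lies in some bag.

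**Proof of Lemma 2:** We use Lemma 2.1 of [KL23]. The *torso* of a vertex set $X$ is obtained from the subgraph induced on $X$ by completing the neighborhood of each component outside $X$. The lemma takes a tree decomposition with a largest bag $W$, and a tree decomposition of the torso of a set $X\supseteq W$ whose bags are all smaller than $W$. In polynomial time it produces a tree decomposition with no larger bag and with fewer bags of size $|W|$.

The bags of our partial tree that are not open form such a torso decomposition in $\tilde G$. Apply the cited lemma there and convert back. □

**Proof of Lemma 3:** By Thomas's theorem [Th90, BD02], $\tilde G$ has a tree decomposition of minimum width that is *lean*. This means that any two sets of the same size $\mu$, contained in the bags of nodes $p$ and $q$, are joined by $\mu$ disjoint paths, unless some adhesion between $p$ and $q$ has fewer than $\mu$ vertices.

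Convert this decomposition back to $G$, which can only shrink bags and adhesions. Let $\mu$ be the least value of $\tilde w$ among $S(P)$, $S(Q)$ and the adhesions between $p$ and $q$. There are $\mu$ disjoint paths in $\tilde G$ between the copies of $S(P)$ and those of $S(Q)$. For $X\in[P,Q]$, each path meets a copy of a vertex of $S(X)$. Hence $\tilde w(S(X))\ge\mu$.

Finally, replace each node of large degree by a tree of nodes with the same bag. This preserves the property. □

## 6 Discussion

For Bayesian networks of bounded out-degree, an optimal junction tree can be found in polynomial time whenever some junction tree makes inference polynomial. Nothing is assumed about the numbers of states or of parents. Line graphs have $t\le2$, so the same holds for the graphs that govern tensor network contraction [MS08], with arbitrary index dimensions. The tree we find has at most $n$ cliques, so its total state space is within a factor $n$ of the best possible.

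The result falls short of the question in [BG96] in two respects. First, the running time is a large power of $M$, whereas inference is linear in $M$. We have not implemented the algorithm and do not expect it to be practical in this form.

Second, unrestricted networks incur a factor $\log\log M$ in the exponent. This factor enters at a single place, the naming of the vertices $y$ in the proof of Lemma 5(b). That proof does not involve weights, and the algorithm uses only the existence of the family. A bound of $2^{O(k)}$ there would make the same algorithm polynomial in $M$ and $n$ for every network.
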